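# Spare the Busiest Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandit algorithms are usually judged by their total number of comparisons. We ask how many comparisons the *busiest single arm* must take part in. The answer is governed by the two assumptions behind Beat-the-Mean, which concern only triplets containing the best arm. Suppose that transitivity holds up to a factor $\gamma$ and the triangle inequality up to a factor $\lambda$. Then the optimal load for $(\varepsilon,\delta)$-PAC selection among $K$ arms is

$$\varepsilon^{-2}\min\{K,\ \gamma^2+\min\{\lambda^2,1/\delta\}\}$$

up to powers of $\log(K/\delta)$. The two relaxations thus contribute additively, and without a triangle inequality confidence has a polynomial price. In the original model ($\lambda=1$) with $\gamma\le K^{1/3}$, we find the exact order, $\gamma^2\varepsilon^{-2}\log(K/\delta)$. The same bounds hold for the number of rounds when each arm plays at most one duel per round.

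## 1. Introduction

In the Dueling Bandits Problem (Yue et al., 2009), a learner looks for the best of $K$ arms using noisy pairwise comparisons. Often each arm has limited capacity. A player plays one game at a time, a prototype exists in a few copies, and a candidate ranker runs on its own server. The length of the experiment is then set by the arm that is needed most often.

Many algorithms place a heavy load on one arm, because they compare an incumbent with every rival. Beat-the-Mean (Yue & Joachims, 2011) is an exception: it matches the least-compared arm with a random survivor. Its analysis assumes a relaxed transitivity and a triangle inequality, and its PAC bound grows as $\gamma^6$. Later work has made such assumptions look dispensable, at least for the total number of comparisons.

In this paper we show that these assumptions determine how evenly the work can be shared. We give upper and lower bounds on the load that match up to logarithms for all values of both relaxation parameters. For the model of Yue and Joachims we also remove the logarithmic gap. The resulting algorithm has optimal load, and it makes the fewest comparisons that any low-load algorithm can, both up to constants.

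## 2. Related Work

Beat-the-Mean makes $\tilde O(\gamma^6\varepsilon^{-2})$ comparisons per arm on average. Its maximum load was not analyzed. Falahatgar et al. (2017a, arXiv version) state a total of $O(\gamma^2K\varepsilon^{-2}\log(1/\delta))$ for a knockout tournament. They impose the assumptions on all triplets, and their finalists may play $\Omega(K^{2/3}\varepsilon^{-2})$ duels each.

Under strong transitivity, the optimal total needs no triangle inequality (Falahatgar et al., 2017b). A Condorcet winner alone suffices for near-optimal regret (Saha & Gaillard, 2022) and exact identification (Maiti et al., 2024; Saad et al., 2026). Our lower bounds show that neither assumption can be dropped once the load is counted.

Tournaments with one game per player per round were studied by Feige et al. (1994) and Adler et al. (1994). They obtain logarithmically many rounds when the best player beats every other by a known margin. We assume no such margin, so the best arm may be indistinguishable from most of the field. Batched dueling bandits (Agarwal et al., 2022) limit adaptivity instead, and let an arm play arbitrarily often within a batch.

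We borrow several ideas. Testing arms against the mean of a shrinking set comes from Beat-the-Mean. Pairing arms with similar records is the Swiss system. We also use a von Neumann winner (Dudík et al., 2015), and slowly moving thresholds in the spirit of Grossman & Moshkovitz (2016).

## 3. The Learning Problem

There are $K\ge2$ arms. Arm $x$ wins a duel against $y$ with probability $1/2+\mu(x,y)$, independently of other duels, where $\mu(x,y)=-\mu(y,x)$. There is an unknown total order with best arm $b_1$ such that $x\succ y$ implies $\mu(x,y)\ge0$. Write $\Delta_x=\mu(b_1,x)$. A duel of an arm with itself is simulated by a fair coin.

**PAC Setting.** An arm is *good* if $\Delta_x\le\varepsilon$ and *bad* otherwise. An $(\varepsilon,\delta)$-PAC algorithm returns a good arm with probability at least $1-\delta$. Throughout, $\varepsilon\le1/8$, $\delta\le1/16$ and $L=\log(K/\delta)$. The letter $C$ denotes a sufficiently large absolute constant.

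**Load and Rounds.** An algorithm has *load* $R$ if, in every execution, each arm takes part in at most $R$ duels. A *round* is a set of duels between disjoint pairs, so an $R$-round algorithm has load $R$. We prove upper bounds for rounds and lower bounds for load. Each bound therefore applies to both measures.

### 3.1. Modeling Assumptions

For known $\gamma,\lambda\ge1$ and all $b_1\succ x\succ y$, we assume the following.

**Relaxed Transitivity.** $\max\{\Delta_x,\mu(x,y)\}\le\gamma\Delta_y$.

**Relaxed Triangle Inequality.** $\Delta_y\le\lambda(\Delta_x+\mu(x,y))$.

The value $\infty$ means that the condition is dropped. Yue and Joachims work with $\lambda=1$ and suggest general $\lambda$ in a footnote.

These conditions may say nothing about the other arms. If every $\Delta_x$ with $x\neq b_1$ equals the largest margin in the matrix, both hold with $\gamma=\lambda=1$, whatever the remaining margins are. An algorithm that discards $b_1$ can therefore be left with no structure beyond the order.

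## 4. Algorithm and Analysis

**Notation and terminology.** Fix an accuracy $\eta\le\varepsilon/(4\gamma)$. An arm is **elite** if $\Delta_x\le\eta$, and $E$ is the set of elite arms.

A **series** consists of $n$ duels between two arms, where $n$ is the least odd integer above $3/\eta^2$. The majority decides the winner. An arm is **routed** if it loses more than $(1/2+\eta)n$ of the duels. A **day** is a set of disjoint series and takes $n$ rounds.

Let $\pi(x,q)$ and $\rho(x,q)$ be the probabilities that $x$ loses, and is routed, in a series against an opponent drawn from the distribution $q$. A set used as a distribution means the uniform distribution on it. Put $\beta=0.01$.

All proofs are in the appendix. The analysis starts from two observations.

**Observation 1.** *For every distribution $q$, arm $x$ and set $W$:*

(a) $\pi(b_1,q)\le q(E)/2+\beta$, *and* $\rho(x,q)\le q\{y:y\succ x\}+\beta$.

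(b) *At most $2\theta|W|$ arms $y\in W$ have $\pi(y,W)\le\theta$.*

(c) *No arm has margin more than $\varepsilon/4$ over an elite arm.*

(d) *If also $\eta\le\varepsilon/(4\lambda)$ and $x$ is bad, then $\rho(x,q)\ge q(E)-\beta$.*

**Observation 2.** *Let $\lambda=1$. Let $H\supseteq E$ be the set of arms ranked at or above some arm $y$ with $\Delta_y\le2\eta$.*

(a) *If $x\notin H$, then $\pi(x,q)\ge(q(E)+q(H))/2-\beta$.*

(b) *If $x$ is bad, then $\rho(x,q)\ge q(H)-\beta$.*

We estimate $\pi$ and $\rho$ by a routine TEST$(\tau,\zeta)$. Its input is a list of distinct arms $x_i$ and distributions $q_i$ with $\max_yq_i(y)\le a/i$, for a constant $a\ge1$. For $i=1,2,\dots$, it draws $\tau$ opponents for $x_i$, one at a time, from $q_i$ conditioned on not being *full*. An arm is full once it has been drawn $\tau\lceil2a/\zeta\rceil$ times. TEST then plays all these series and reports the empirical rates $\hat\pi(x_i)$ and $\hat\rho(x_i)$.

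### 4.1. General Setting

By Observation 1(a), either $b_1$ beats the mean of the working set decisively, or a constant fraction of that set is elite. In the first case we can halve the set. In the second we must still extract a good arm with confidence $1-\delta$. Algorithm 1 has two modes for doing so.

**Algorithm 1** HALVE

1. Let $W$ be the set of all arms. Repeat steps 2–5 at most $\lceil\log_2K\rceil+1$ times.
2. In audit mode only, run AUDIT$(W)$. If it returns an arm, return that arm.
3. TEST every $x\in W$ against $W$, with $\tau=\lceil CL\rceil$ and $\zeta=0.01$.
4. Set $V\leftarrow\{x\in W:\hat\rho(x)\le0.1\}$ and $W\leftarrow\{x\in V:\hat\pi(x)\le0.2\}$.
5. If $W$ is empty, return any member of $V$.

*Triangle mode* uses $\eta=\varepsilon/(4\max\{\gamma,\lambda\})$, so that elite arms expose the bad ones.

*Audit mode* uses $\eta=\varepsilon/(4\gamma)$ and no triangle inequality. Now $b_1$ may be the only arm able to expose a bad arm, and no candidate can afford to meet every possible $b_1$. We therefore shrink the candidates and their inspectors together. Arm $y$ *checks* $x$ by dueling it $\lceil CL/\varepsilon^2\rceil$ times. It *strikes* $x$ if it wins more than a fraction $1/2+\varepsilon/2$ of these duels.

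**Algorithm 2** AUDIT$(W)$

1. Set $\alpha=\delta/100$ and $\tau=\lceil CL/\alpha\rceil$. Start with candidates $X=W$, inspectors $I=W$, and no strikes.
2. While $|X|>2\tau$, run a phase:
   - Replace $X$ by a uniformly random subset of size $\lceil|X|/2\rceil$.
   - Each inspector draws $\tau$ members of $X$, independently and uniformly. Abort if some arm is drawn more than $4\tau$ times. Otherwise each inspector checks the distinct arms it drew.
   - Keep an inspector exactly when it has just struck an arm that no other inspector has struck, in this phase or earlier.
3. Every remaining inspector checks every member of $X$.
4. If at least $1/8$ of $X$ has never been struck, return a uniformly random such arm. Otherwise return nothing.

**Theorem 1.** *There is an $(\varepsilon,\delta)$-PAC algorithm whose number of rounds is*

$$O\!\left(\varepsilon^{-2}\min\left\{KL,\ \ (\gamma^2+\lambda^2)L^2,\ \ \gamma^2L^2+L^4/\delta\right\}\right).$$

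### 4.2. The Setting of Beat-the-Mean

Now let $\lambda=1$, $\eta=\varepsilon/(4\gamma)$ and $\delta'=\delta/6$. Algorithm 1 pays for full confidence at each of its $\log K$ levels. We avoid this cost in two stages.

Both stages use SCREEN$(X,q)$. It runs TEST on every $x\in X$ against $q$, with $\tau=\lceil CL\rceil$ and $\zeta=0.05$, and keeps the arms with $\hat\rho\le0.1$.

The first stage reduces the field to $O(L^5)$ arms. Either $b_1$ rises to the top of a Swiss tournament, or it is held back by a group of mostly elite arms. We cannot tell which group that was. A von Neumann winner of the game *between groups* serves in its place.

**Algorithm 3** SWISS

1. Set $A=5\log(1/\delta')$ and $T=\lceil200(\log K+A)\rceil$. Let $M=\Theta(L^5)$ be even, with a sufficiently large constant. If $K\le2M$, return all arms. Otherwise make all arms active.
2. On each day $t=1,\dots,T$:
   - Sort the active arms by series won, most first.
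   - If at most $2M$ are active, they all rest. Otherwise the first $M$ or $M+1$ rest, leaving an even number.
   - Cut the others into consecutive blocks of even size, so that a block with $r$ arms ahead of it has size in $[r/50,r/10]$.
   - Play a uniformly random perfect matching in each block, one series per pair.
   - Deactivate every arm that has never rested and has fewer than $0.6t-A$ wins.
3. For each two blocks $G,G'$ from the $T$ days, estimate the rate $\pi(G,G')$ at which $G$ loses to $G'$. Use $\lceil CL\rceil$ series between random members, never using an arm twice in this step. Set $\hat\pi(G',G)=1-\hat\pi(G,G')$ and $\hat\pi(G,G)=1/2$.
4. Choose a probability vector $w$ with $\sum_Gw_G\hat\pi(G,G')\le1/2$ for all $G'$. Let $p$ be the $w$-mixture of the blocks.
5. Let $F$ contain the arms that rested on more than $T/50$ days, together with $\lceil25\log(1/\delta')\rceil$ draws from $p$. Return SCREEN$(F,p)$.

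The second stage builds a sequence of shrinking *pools*. Early decisions use short tests, so some are wrong. Each arm is therefore retested against its *home* pool at every later step. The pass mark tightens slightly each time, so an arm can come back only if it was misjudged.

**Algorithm 4** LADDER$(X)$

1. Let $m=|X|$ and $k_0=\lceil\log_2m\rceil+2$. Define
$$s_k=2^{k-2},\qquad\theta_k=\frac15-\frac1{20k},\qquad\zeta_k=\frac1{40k(k+1)},$$
$$\tau_k=\left\lceil2\zeta_k^{-2}\left(\log(2m)+100s_k^{-1}\log(2^k/\delta')\right)\right\rceil.$$
2. Make $S_{k_0}=X$ the current pool and the home of every arm in $X$.
3. For $k=k_0-1,\dots,1$:
   - Run TEST$(\tau_k,\zeta_k)$ on all $x\in X$ against their homes, listing arms with newer homes first.
   - Set $S_k=\{x:\hat\pi(x)\le\theta_k\}$. Abort if $|S_k|>s_k$.
   - If $|S_k|>s_k/3$, make $S_k$ the current pool.
   - Make the current pool the home of every arm in $S_k$.
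4. Return the current pool.

The full algorithm computes $X=$ SWISS and $Q=$ LADDER$(X)$, and returns any member of SCREEN$(Q,Q)$. If LADDER aborts or the last screen is empty, it returns any member of $X$. In all other failure cases, here and in Section 4.1, the output is arbitrary.

**Theorem 2.** *For $\lambda=1$, this algorithm is $(\varepsilon,\delta)$-PAC. In every execution it uses*

$$O\!\left(\frac{\gamma^2}{\varepsilon^2}\log\frac K\delta\right)\text{ rounds}\qquad\text{and}\qquad O\!\left(\frac{\gamma^2K}{\varepsilon^2}\log\frac1\delta\right)\text{ duels.}$$

## 5. Lower Bounds

Suppose that one arm appears to beat all others by $2\varepsilon$. It may still lose to a hidden best arm, and it cannot afford to meet every suspect. The hidden arm must be found through its record against the rest, where its margin can be as small as $2\varepsilon/\gamma$.

**Theorem 3.** *Let $\Gamma=\min\{\gamma^2,K\}$. Even for $\lambda=1$, every $(\varepsilon,\delta)$-PAC algorithm has load*

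$$\Omega\!\left(\frac{\Gamma}{\varepsilon^2}\log\frac{K}{\Gamma\delta}\right).$$

*If its load is at most $(K-1)\log(1/(4\delta))/(200\varepsilon^2)$, then on some instance it makes $\Omega(\gamma^2K\varepsilon^{-2}\log(1/\delta))$ duels in expectation.*

The second obstacle is a hidden best arm that clearly beats only a $\Theta(\delta)$ fraction of an otherwise tied field.

**Theorem 4.** *Even for $\gamma=1$, every $(\varepsilon,\delta)$-PAC algorithm has load $\Omega(\varepsilon^{-2}\min\{\lambda^2,1/\delta,K\})$.*

Combining the four theorems gives our main result.

**Corollary 1.** *For all $\gamma,\lambda\in[1,\infty]$, the optimal load and the optimal number of rounds lie between $\Omega(\Psi)$ and $O(\Psi L^4)$, where*

$$\Psi=\varepsilon^{-2}\min\{K,\ \gamma^2+\min\{\lambda^2,1/\delta\}\}.$$

*For $\lambda=1$ and $\gamma\le K^{1/3}$, both are $\Theta(\gamma^2\varepsilon^{-2}\log(K/\delta))$.*

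The instances behind Theorem 4 are strongly transitive on all triplets. For that class, $O(\varepsilon^{-2}\log(1/\delta))$ duels per arm suffice on average (Falahatgar et al., 2017b). The busiest arm nevertheless needs $\tilde\Theta(\varepsilon^{-2}\min\{K,1/\delta\})$.

## 6. Conclusion

Relaxed transitivity and the triangle inequality determine how well a dueling experiment can be spread over its arms. We have found the dependence on both, and the exact order in the model of Beat-the-Mean. Our constants are large, and we make no claim about practical performance. The exact logarithmic factors for general $\lambda$ remain open.

## A. Extended Analysis

By Hoeffding's inequality and the choice of $n$, a series between $x$ and $y$ behaves as follows.

- If $\mu(x,y)\ge0$, then $x$ loses with probability at most $1/2$ and is routed with probability at most $\beta$.
- If $\mu(x,y)\ge\eta$, then $x$ loses with probability at most $\beta$.
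- If $\mu(x,y)\ge2\eta$, then $y$ is routed with probability at least $1-\beta$.

By greedy edge coloring, a list of pairings in which each arm occurs at most $d$ times splits into $2d$ matchings.

*Proof of Observation 1.* Part (a) follows from the facts above. For (b), the $r$-th best arm $y$ of $W$ has $\pi(y,W)\ge r/(2|W|)$. For (c), if $x\succ y$ and $y$ is elite, then $\mu(x,y)\le\gamma\Delta_y\le\varepsilon/4$.

For (d), let $y$ be elite. If $x\succ y$, then $\Delta_x\le\gamma\eta<\varepsilon$, which is impossible for a bad $x$. So $y\succ x$, and $\mu(y,x)\ge\Delta_x/\lambda-\Delta_y\ge3\eta$. □

*Proof of Observation 2.* The set $H$ is an initial segment of the order. Let $x\notin H$. Then $x$ loses to each member of $H$ with probability at least $1/2$. Also $\Delta_x>2\eta$, so each elite $y$ has $\mu(y,x)\ge\Delta_x-\Delta_y>\eta$. Hence $\pi(x,q)\ge(1-\beta)q(E)+(q(H)-q(E))/2$, which gives (a).

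Every $y\in H$ has $\Delta_y\le2\gamma\eta\le\varepsilon/2$. So a bad $x$ lies below $H$, and $\mu(y,x)\ge\Delta_x-\Delta_y>\varepsilon/2\ge2\eta$. This gives (b). □

**Lemma 1.** *TEST takes $O(a\tau/\zeta)$ days. Given all draws and results for $x_1,\dots,x_{i-1}$, the probability that $|\hat\pi(x_i)-\pi(x_i,q_i)|>\zeta$ is at most $2e^{-\tau\zeta^2/2}$. The same holds for $\hat\rho$.*

*Proof.* Each arm occurs in at most $\tau(1+\lceil2a/\zeta\rceil)$ series, all chosen before play begins. This gives the number of days.

Fewer than $i\tau$ draws precede any draw for $x_i$. So fewer than $i\zeta/(2a)$ arms are full, and their $q_i$-mass is at most $\zeta/2$. Reveal each result immediately after its draw. Each series of $x_i$ then has conditional loss probability within $\zeta/2$ of $\pi(x_i,q_i)$, and likewise for routs. Apply the Azuma–Hoeffding inequality with deviation $\zeta/2$. □

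### A.1. General Setting

**Lemma 2.** *AUDIT$(W)$ takes $O(L^3/(\delta\varepsilon^2))$ rounds. If $b_1\in W$, then with probability at least $1-\delta/(8K)$:*

(a) *it does not abort;*

(b) *it returns an arm if at least $1/4$ of $W$ is elite;*

(c) *at most a fraction $2\alpha$ of the final $X$ is bad and never struck.*

*Proof.* Each inspector that is kept is the only one to have struck some member of $X$. So $|I|\le|X|$ after every phase. There are $O(\log K)$ phases. In each of them, and in step 3, every arm takes part in at most $5\tau$ checks. This gives the number of rounds.

Within a phase $|I|\le2|X|$, so each candidate is drawn at most $2\tau$ times in expectation. It is drawn more than $4\tau$ times with probability at most $e^{-2\tau/3}$, which gives (a).

Fix in advance the outcome of a check for every ordered pair, in every phase and in step 3. By Observation 1(c), except with probability $O(K^2\log K)e^{-\Omega(CL)}$, none of these outcomes strikes an elite arm, and $b_1$ strikes every bad arm in all of them. Condition on such outcomes.

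The final $X$ is either $W$ or a uniformly random subset of size more than $\tau$. If $W$ is at least $1/4$ elite, then $X$ is at least $1/8$ elite except with probability $e^{-\tau/32}$. This gives (b).

Part (c) is immediate if $b_1$ is still an inspector in step 3. Otherwise consider any phase that $b_1$ begins as an inspector. Let $U$ be the set of bad members of $X$ that no other inspector has struck by the end of this phase. The set $U$ does not depend on the draws of $b_1$ in this phase, and $b_1$ is kept if it draws a member of $U$. So the probability that $|U|>\alpha|X|$ and $b_1$ is dropped is at most $e^{-\alpha\tau}$.

We may thus assume that $|U|\le\alpha|X|$ in the phase where $b_1$ is dropped. All bad candidates that are never struck lie in $U$. The final candidate set is a uniformly random subset of the current $X$, of size at least $\tau$. By the Chernoff bound for sampling without replacement, its fraction in $U$ exceeds $2\alpha$ with probability at most $e^{-\alpha\tau/3}$. Since $\alpha\tau\ge CL$, a union bound finishes the proof. □

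*Proof of Theorem 1.* For the first bound, play a round robin that estimates every margin within $\varepsilon/2$ with overall confidence $1-\delta$. This takes $O(KL/\varepsilon^2)$ rounds. Return the arm whose largest estimated deficit is smallest. That deficit is at most the one of $b_1$, hence at most $\varepsilon/2$, so the arm is good.

The other two bounds come from HALVE. Its tests take $O(L^2)$ days in all, and it makes $O(L)$ audits, which gives the stated numbers of rounds. With probability at least $1-\delta/4$, all its estimates are within $0.01$. Assume this. By Observation 1(a), $V$ contains the best arm of $W$. By Observation 1(b), each iteration multiplies $|W|$ by at most $0.42$. So the algorithm returns within the allowed iterations.

*Triangle mode.* The set $W$ eventually becomes empty, so consider the iteration in which $b_1$ leaves it. Then $\pi(b_1,W)>0.19$, so more than $0.36$ of $W$ is elite. By Observation 1(d), every bad arm has $\hat\rho>0.34$. Thus $V$ contains only good arms, and the output belongs to this $V$.

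*Audit mode.* There are at most $K$ audits. With probability at least $1-\delta/8$, Lemma 2 applies to each one that starts with $b_1\in W$. If such an audit returns nothing, then less than $1/4$ of $W$ is elite. In that case $\hat\pi(b_1)\le1/8+0.02$, and $b_1$ stays in $W$.

Hence $W$ never becomes empty, and the output comes from an audit. By Lemma 2(c), its final random choice is bad with probability at most $16\alpha<\delta/6$. The three failure probabilities sum to less than $\delta$. □

### A.2. The Setting of Beat-the-Mean

**Lemma 3.** *Suppose that $|X|\max_yq(y)=O(1)$. Then SCREEN$(X,q)$ takes $O(L)$ days. With probability at least $1-\delta'$, it keeps every $x\in X$ with $q\{y:y\succ x\}\le0.04$, and it keeps no bad arm if $q(H)\ge1/5$.*

*Proof.* Arms of the first kind have $\rho\le0.05$ by Observation 1(a). If $q(H)\ge1/5$, bad arms have $\rho\ge0.19$ by Observation 2(b). Apply Lemma 1. □

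**Lemma 4.** *In every execution of SWISS, at most $K\,1.2^Ae^{-t/200}$ of the arms active on day $t$ end that day with at least $0.6t-A$ wins.*

*Proof.* We first check that the blocks exist. Take blocks of size $2\lfloor r/40\rfloor$ until at most $r/10$ arms remain, and make these the last block. A non-final block has size at least $r/50$, because $r\ge M\ge100$. It leaves more than $r/20$ arms and increases $r$ by a factor of at most $1.05$, so the last block is also large enough.

For every $u$, at most $0.55u$ of the first $u$ arms in the day's order win. This is clear if position $u$ rests. If it lies in a block with $r<u$ arms ahead, then the winners up to the end of that block number at most $1.1r/2$.

Give each active arm the weight $1.2^{\text{wins}}$. Weights are nonincreasing along the day's order. By summation by parts, the day's winners therefore hold at most $0.55$ of the weight at the start of the day. So the total weight after day $t$ is at most $K\,1.11^t$. Divide by $1.2^{0.6t-A}$ and use $0.6\log1.2-\log1.11>1/200$. □

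**Lemma 5.** *SWISS takes $O(L)$ days and returns a set $X$ of $O(L^5)$ arms. With probability at least $1-4\delta'$, $X$ is nonempty, and either $b_1\in X$ or all of $X$ is good.*

*Proof.* Assume $K>2M$. Each block increases $r$ by a factor of at least $1.02$. So there are $O(\log K)$ blocks per day and $O(L^2)$ in all, each of size at least $M/50$.

Step 3 makes $O(L^5)$ draws. We choose $M$ so that this number is at most $1/1000$ of the size of any block. The step takes one day. Each sampled pair is within total variation $0.002$ of an independent uniform pair. By Azuma–Hoeffding, all estimates are within $0.01$ with probability at least $1-\delta'$. The vector $w$ exists by the minimax theorem, since $\hat\pi-1/2$ is skew-symmetric.

At most $2M$ arms rest per day, so $|F|\le101M$. Also $\max_yp(y)\le50/M$, so Lemma 3 applies. Assume its conclusion. The arms $x$ with $p\{y:y\succ x\}\le0.04$ have $p$-mass at least $0.04$. One of them is drawn in step 5 with probability at least $1-\delta'$, and then $X$ is nonempty.

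Call a block *strong* if more than $2/3$ of it is elite. Suppose that some block $G$ is strong. Observation 2(a) gives $\pi(x,G)\ge0.65$ for all $x\notin H$. The $p$-average of $\pi(x,G)$ is at most $0.51$. Hence $p(H)\ge1-0.51/0.65>1/5$, and $X$ contains only good arms.

To handle the other case, let $Y_t=0$ if $b_1$ loses on day $t$ in a block that is not strong, and $Y_t=1$ otherwise. Removing $b_1$ from a block cannot raise its elite fraction. So Observation 1(a) gives $\mathbf E[Y_t\mid\text{past}]\ge0.65$. By Hoeffding's lemma, $\exp(0.24\sum_{s\le t}(0.62-Y_s))$ is a supermartingale. Ville's inequality then shows that, with probability at least $1-\delta'$,

$$\sum_{s\le t}Y_s\ge0.62t-A\quad\text{for all }t.\tag{1}$$

Suppose that (1) holds and no block is strong. Until $b_1$ first rests, the sum in (1) is its number of wins, so $b_1$ is never deactivated. By Lemma 4 and the choice of $T$, it finishes with fewer than $0.6T-A$ wins. By (1), its wins and rests total at least $0.62T-A$. So it rested on more than $T/50$ days. It thus belongs to $F$, and the screen keeps it. □

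**Lemma 6.** *LADDER$(X)$ takes $O(\log^8(2m)+\log(1/\delta))$ days. If $b_1\in X$, then with probability at least $1-\delta'$ it returns a pool $Q$ with $Q(H)\ge1/4$.*

*Proof. Time.* A pool $S_j$ has more than $s_j/3$ members. Any arm whose home is $S_j$ or a newer pool has belonged to some $S_{j'}$ with $j'\le j$. There are fewer than $2s_j$ such arms. So the list given to TEST is admissible with $a=6$. The number of days is of order

$$\sum_{k<k_0}\frac{\tau_k}{\zeta_k}=O\Big(\sum_{k<k_0}k^6\big(\log(2m)+2^{-k}(k+\log(1/\delta))\big)\Big),$$

which is the stated bound.

*Errors.* Call an arm *misjudged* at step $k$ if its estimate $\hat\pi$ is off by more than $\zeta_k$. By Lemma 1, this has conditional probability at most $m^{-1}(\delta'/2^k)^{100/s_k}$, given the earlier arms in the list. Take a union bound over sets of $\lceil s_k/100\rceil$ arms, and then over $k$. With probability at least $1-\delta'$, fewer than $s_k/100$ arms are misjudged at each step $k$. Assume this.

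Call $x\in S_k$ *regular* if it was misjudged at neither step $k$ nor step $k+1$. Fewer than $0.03s_k$ members of $S_k$ are irregular.

Every regular $x$ belongs to $S_{k+1}$. Otherwise it would have the same home $P$ at both steps, and

$$\theta_k+\zeta_k\ge\pi(x,P)>\theta_{k+1}-\zeta_{k+1}.$$

This contradicts $\theta_{k+1}-\theta_k=2\zeta_k$. So a regular arm was tested against the pool that was current before step $k$. Its true loss rate there is at most $\theta_k+\zeta_k\le1/5$.

*No abort.* Suppose that $|S_{k+1}|\le2s_k$. If $S_{k+1}$ became a pool, Observation 1(b) allows at most $0.8s_k$ regular arms. If it did not, there are at most $|S_{k+1}|\le2s_k/3$ of them. In both cases $|S_k|\le s_k$.

*Rich pools.* Call a pool $P$ *rich* if $P(E)+P(H)\ge1/2$. Suppose that the current pool is rich and is replaced by $S_k$. Arms outside $H$ have loss rate at least $0.24$ against a rich pool, by Observation 2(a). So every regular arm of $S_k$ is in $H$. Since $|S_k|>s_k/3$, at least $0.91$ of $S_k$ is regular, and $S_k$ is rich. Thus every pool formed after a rich pool is rich.

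Finally, $s_1=1/2$, so $S_1$ is empty and no arm is misjudged at step 1. The home $P$ of $b_1$ at that step therefore has $\pi(b_1,P)>\theta_1-\zeta_1=0.1375$. Observation 1(a) gives $P(E)>1/4$, so $P$ is rich. The returned pool is $P$ or a later one, and is rich too. Since $E\subseteq H$, we get $Q(H)\ge1/4$. □

*Proof of Theorem 2.* Assume the conclusion of Lemma 5. If all of $X$ is good, so is the output. Otherwise $b_1\in X$. Lemmas 6 and 3 then show that the last screen keeps the best arm of $Q$ and no bad arm. The total failure probability is at most $6\delta'=\delta$.

Since $m=O(L^5)$, the algorithm takes $O(L)$ days, each of $O(\gamma^2/\varepsilon^2)$ rounds.

By Lemma 4, the arms that have not yet rested play $O(KA)$ series in the Swiss days. At most $2MT=O(L^6)$ arms ever rest. Their series, together with those of all later steps, number $O(L\min\{K,L^6\})$. If $1/\delta\ge K$, then $L\le2\log(1/\delta)$. If $1/\delta<K$, then $L^7=O(K)$. In both cases the total is $O(K\log(1/\delta))$ series. □

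### A.3. Lower Bounds

Our instances contain ties, but this is not essential. Adding the same small positive number to every $\mu(x,y)$ with $x\succ y$ preserves both assumptions. For an algorithm of bounded load, the law of the transcript is continuous in this number. So the bounds also hold for strict preferences.

Below, $R$ is the load and $n_{xy}$ is the number of duels between $x$ and $y$. Transcripts include the algorithm's random choices.

*Proof of Theorem 3.* Fix an arm $a$. In instance $P_0$, arm $a$ beats every other arm by $2\varepsilon$, and the rest tie.

For $i\ne a$, instance $P_i$ changes only the pairs containing $i$. Arm $i$ now beats $a$ by $2\varepsilon$ and every other arm by $2\varepsilon/\gamma$. With the order $i\succ a\succ\text{rest}$, both assumptions hold for $\lambda=1$. The algorithm must return $a$ with probability at least $1-\delta$ under $P_0$, and at most $\delta$ under each $P_i$.

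For a single duel, the KL and $\chi^2$ divergences between $P_0$ and $P_i$, in either direction, are at most $100\varepsilon^2$ on the pair $\{i,a\}$. They are at most $100\varepsilon^2/\gamma^2$ on the other pairs containing $i$.

The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\mathrm{KL}(P_0\|P_i)}$. Let $N$ be the expected number of duels under $P_0$. Using the chain rule and summing over $i$, we get

$$(K-1)\log\frac1{4\delta}\le100\varepsilon^2\left(R+\frac{2N}{\gamma^2}\right).\tag{2}$$

This proves the claim about the number of duels. Since $2N\le KR$, it also gives $R=\Omega(\Gamma\varepsilon^{-2}\log(1/\delta))$.

It remains to obtain the term $\log(K/\gamma^2)$ when $\gamma^2\le K$. Let $n_0=\lfloor R/\gamma^2\rfloor$. Let $P_i'$ agree with $P_i$, except that duels between $i$ and $a$ after the first $n_0$ follow $P_0$. Let $Z_i$ be the likelihood ratio of $P_i'$ to $P_0$. Multiplying conditional second moments gives

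$$\mathbf E_0Z_i^2\le(1+100\varepsilon^2)^{n_0}(1+100\varepsilon^2/\gamma^2)^R\le v,\qquad v:=e^{200\varepsilon^2R/\gamma^2}.$$

For $i\ne j$, only duels between $i$ and $j$ change both $Z_i$ and $Z_j$. Each of these multiplies $Z_iZ_j$ by $1-16\varepsilon^2/\gamma^2$. So $\mathbf E_0Z_iZ_j\le1$. The average of the $P_i'$ therefore has $\chi^2$ divergence at most $v/(K-1)$ from $P_0$, and total variation distance at most $\frac12\sqrt{v/(K-1)}$.

The laws $P_i$ and $P_i'$ agree on transcripts with $n_{ia}\le n_0$. In any transcript, at most $\gamma^2$ arms have $n_{ia}>n_0$. By Cauchy–Schwarz,

$$\frac1{K-1}\sum_i\mathrm{TV}(P_i,P_i')\le\frac1{K-1}\sum_i\mathbf E_0\big[Z_i\mathbf 1\{n_{ia}>n_0\}\big]\le\sqrt{\frac{v\gamma^2}{K-1}}.$$

Hence $1-2\delta\le\frac32\sqrt{v\gamma^2/(K-1)}$, which gives

$$R\ge\frac{\gamma^2}{200\varepsilon^2}\log\frac{K-1}{3\gamma^2}.$$

Together with the bound from (2), this proves the theorem. □

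*Proof of Theorem 4.* Choose the best arm $i$ uniformly. Put each other arm into a set $D$ independently with probability $\nu=16\delta$. Arm $i$ beats the members of $D$ by $2\varepsilon$ and the other arms by $2\varepsilon/\lambda$. All other pairs tie. With $D$ ranked last, the instance is strongly transitive and satisfies the relaxed triangle inequality. Every member of $D$ is bad.

Let $\mathbf E_0$ refer to the instance in which all pairs tie. Let $Z_{i,D}$ be the likelihood ratio with respect to it, and let $x$ be the output. Then

$$\delta\ge\mathbf E_0\,\mathbf E_{i,D}\big[\mathbf 1\{x\in D\}Z_{i,D}\big].\tag{3}$$

Fix a transcript. The event $x\in D$ has probability $\nu(1-1/K)\ge8\delta$. Given this event, $i$ is uniform among the arms other than $x$, and each remaining arm lies in $D$ with probability $\nu$.

Let $w_{ij}$ count the wins of $i$ over $j$, and put $c_j=2\mu(i,j)\le1/2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

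$$\log Z_{i,D}\ge\sum_{j\ne i}\big(c_j(w_{ij}-w_{ji})-c_j^2n_{ij}\big).$$

Average this over $(i,D)$ given $x\in D$. The linear terms with $j\ne x$ cancel by antisymmetry. Those with $j=x$ contribute $-4\varepsilon d_x/(K-1)$, where $d_y$ denotes the wins minus the losses of arm $y$. The quadratic terms contribute at least $-16u$, where

$$u=\varepsilon^2R\left(\nu+\lambda^{-2}+\frac1{K-1}\right).$$

When all pairs tie, each $d_y$ is the final value of a martingale with at most $R$ nonzero steps, all of size one. So

$$\mathbf E_0d_x\le\Big(\sum_y\mathbf E_0d_y^2\Big)^{1/2}\le\sqrt{KR},$$

and hence $4\varepsilon\,\mathbf E_0d_x/(K-1)\le4\sqrt{2u}$.

Applying Jensen's inequality to both expectations in (3) gives $\delta\ge8\delta\exp(-4\sqrt{2u}-16u)$. This forces $u\ge1/100$, so $R=\Omega(\varepsilon^{-2}\min\{1/\delta,\lambda^2,K\})$. □
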